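\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kernel-Smoothed Scores in High Dimension:\\ A Sharp Memorization Threshold and What Lies Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolving the empirical score with a Gaussian kernel is a standard model of why diffusion models do not return their training data. We solve this model in large dimension $d$, for strongly log-concave data and sample sizes $N$ up to exponential in $d$. Memorization stops at the sharp threshold $\log N_c=\frac12\sqrt{\varrho\log\varrho}$, where $\varrho$ is the total variance of the data divided by the variance $h$ of the kernel. For fixed $h$ this is of order $\sqrt{d\log d}$, whereas fixed-dimensional theory suggests order $d$. Once $\log N$ exceeds the threshold by a constant factor, the law of the sampler is asymptotically independent of the training set. We identify this law: the sampler follows the smoothed true denoiser, frozen at the noise level where the posterior carries $\log N$ nats of information. For all subexponential $N$ above the threshold, the samples collapse onto the mean of the data. For Gaussian data, the number of samples needed to generate the correct law is an explicit \emph{increasing} function of $h$. Smoothing therefore removes memorization long before it produces generalization.
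\end{abstract}

\section{Introduction}

A diffusion model adds noise to data and learns to undo it by following a score function \cite{song}. On a finite dataset, the exact minimizer of the training loss is the empirical score, and following it returns a training point. Any account of generalization must explain how a trained model departs from this minimizer.

One influential proposal is that the model \emph{smooths} the empirical score \cite{scarvelis,chen,gabriel,farghly}. Gabriel, Ged, Han Veiga and Schertzer \cite{gabriel} study the convolution of the empirical score with a Gaussian kernel of variance $h$. They fix the intrinsic dimension $d$ and replace the sampling noise by its central limit approximation. Their bounds suggest that the transition from memorization to generalization moves from $N\approx t^{-d/2}$ samples, where $t$ is the stopping time, to $N\approx h^{-d/2}$. They ask what happens when the approximation fails.

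In large dimension it fails for every realistic dataset. Unless $N$ is exponential in $d$, the empirical score at small noise is governed by a few nearest neighbors. This leaves the main question open: \emph{in large dimension, how many samples does a smoothed score need to stop memorizing, and what does it generate once it has stopped?}

We answer both parts, working with the actual reverse diffusion and without any Gaussian approximation. There are two transitions, and they lie on different exponential scales.

\subsection{Our contributions}

\textbf{A sharp memorization threshold.} Let $\varrho=\tr\operatorname{Cov}(p_*)/h$, where $p_*$ is the data distribution. The sampler returns a training point below
\[
\log N_c=\tfrac12\sqrt{\varrho\log\varrho},
\]
and does not above it (Theorem \ref{thm:threshold}). The constant $\frac12$ is exact, and the data enter only through their total variance.

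\textbf{Variance beyond the central limit regime.} The variance of the smoothed denoiser is at most $Cd\exp(-c\min\{\log N,\,h\log^2N/d\})$ (Theorem \ref{thm:var}). It is negligible long before the data fill the space.

\textbf{Bias as freezing.} On average, the empirical denoiser behaves like the true denoiser with its noise level prevented from falling below a floor set by $\log N$ (Theorem \ref{thm:bias}). The curse of dimensionality lies in this bias.

\textbf{The generated distribution.} We identify the output of the sampler beyond the threshold (Theorem \ref{thm:law}), and find the exact generalization threshold for Gaussian data (Corollary \ref{cor:gauss}). The three regimes are as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Sample size & Generated sample\\
\midrule
$\log N\le(1-\varepsilon)\log N_c$ & a training point\\
$(1+\varepsilon)\log N_c\le\log N=o(d)$ & the mean of $p_*$\\
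$\log N\asymp d$ & the endpoint of an explicit diffusion, independent of the dataset\\
\bottomrule
\end{tabular}
\end{center}

All proofs are in Appendix \ref{app}.

\section{Related works}

\paragraph{Score smoothing.} Scarvelis et al.\ \cite{scarvelis} introduced smoothed closed-form samplers and showed that they produce barycenters of training points. Chen \cite{chen} analyzed a one-dimensional model. Our setting is that of \cite{gabriel}. Farghly et al.\ \cite{farghly} showed that smoothing in the log domain adapts to a curved manifold. Related modifications of the empirical score are studied in \cite{lyu,zhou}. The guarantees of \cite{gabriel,farghly,lyu} need a sample size exponential in the intrinsic dimension. Yao and Paulin \cite{yao} observe that too little smoothing leaves memorization in place and too much collapses the target. Theorem \ref{thm:threshold} proves this dichotomy in large dimension and locates its boundary. To our knowledge, neither the threshold nor its square-root scale was known.

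\paragraph{Memorization in large dimension.} For the unsmoothed score and $N=e^{\alpha d}$, Biroli et al.\ \cite{biroli} found the time at which trajectories commit to a training point, using Derrida's random energy model \cite{derrida}. Hunt et al.\ \cite{hunt} give an information-theoretic account of such transitions. The idea of freezing comes from \cite{derrida}, and it was applied to kernel density estimators in \cite{birolikde}. The comparison of a relative entropy with $\log N$ also governs importance sampling \cite{cd}. Theorem \ref{thm:bias} is a non-asymptotic form of freezing for the denoiser. The mechanism of Theorem \ref{thm:var} is related to the instability of Gaussian maximizers under perturbation \cite{chatterjee}.

\paragraph{Generalization.} Kadkhodaie et al.\ \cite{kadkhodaie} observed that networks trained on large disjoint datasets generate nearly the same image from the same seed. Latourelle-Vigeant et al.\ \cite{lv} study kernel-trained denoisers with $N\asymp d$. They show that reverse trajectories miss the bumps fitted around the training points, an effect similar to the one we find above $N_c$. Baliga \cite{baliga} shows that smooth strongly log-concave laws can be learned to any fixed Wasserstein error per coordinate from polynomially many samples. The exponential cost we find is therefore due to the estimator.

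\section{Mathematical Background}

\textbf{Denoisers.} Let $X\sim p_*$ on $\RR^d$, and let $Z$ denote an independent standard Gaussian vector. The posterior of $X$ given $X+\sqrt uZ=y$ is
\[
\pi_{u,y}(dx)\propto e^{-|x-y|^2/2u}\,p_*(dx).
\]
Its mean $m_u(y)$ is the true denoiser at noise level $u$, and the true score is $(m_u(y)-y)/u$.

\textbf{Mollified empirical score.} Let $D=\{x_1,\dots,x_N\}$ be i.i.d.\ with law $p_*$, where $N\ge2$, and write $n=\log N$. The empirical denoiser and its mollification are
\[
m^N_u(y)=\sum_iw_i(y)x_i,\qquad \tilde m^N_u(y)=\mathcal G_h\star m^N_u(y)=\sum_iW_i(y)x_i .
\]
Here $w_i(y)\propto e^{-|y-x_i|^2/2u}$ are probability weights, $\mathcal G_h$ is the Gaussian kernel with covariance $h\,\Id$, and $W_i(y)=\EE\, w_i(y+\sqrt hZ)$. The mollified score of \cite{gabriel} is $(\tilde m^N_u(y)-y)/u$.

\textbf{Reverse diffusion.} A denoiser $a$ defines a sampler. It starts from $Y_T\sim\mathcal N(0,T\,\Id)$ and runs the noise level $u$ down from $T$ to $t$:
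\begin{equation}\label{eq:sde}
dY_u=\frac{a_u(Y_u)-Y_u}{u}\,|du|+d\bar B_u .
\end{equation}
Integrating $d(Y_u/u)$ gives
\begin{equation}\label{eq:clean}
Y_t=\hat X+\sqrt t\,Z',\qquad \hat X=t\int_t^Ta_u(Y_u)\,\frac{du}{u^2},
\end{equation}
where $Z'$ is a standard Gaussian vector built from $Y_T$ and $\bar B$. Thus $\hat X$ is the generated sample with its residual noise removed. We always take $T\ge d$ and $d^{-2}\le t\le1$. For $t=d^{-2}$, the vectors $Y_t$ and $\hat X$ differ by $o(1)$.

Unless stated otherwise, $Y$ and $\hat X$ refer to $a=\tilde m^N$, and $Q_D$ is the law of this path given $D$.

\textbf{The data distribution.}
\begin{assumption}\label{ass}
The law $p_*$ is centered and has a density $e^{-V}\le L^d$, where $V(x)-|x|^2/2$ is convex with values in $\RR\cup\{+\infty\}$.
\end{assumption}
This assumption is in force throughout, with $L$ fixed. The total variance $R^2=\EE|X|^2$ is then of order $d$. If the data lie in a linear subspace, as in \cite{gabriel}, the weights depend only on the projection of $y$ onto that subspace. Our results then apply inside it, with $d$ the intrinsic dimension.

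The constants $c,C>0$ may change from line to line. They depend only on $L$ and, where these appear, on $\alpha$ and $\varepsilon$.

\section{Mollified Empirical Score and the Frozen Denoiser}

The empirical denoiser selects among $N$ points, and such a selection conveys at most $\log N$ nats. The true posterior conveys more and more information as the noise decreases. This suggests stopping the posterior when it reaches $\log N$ nats.

\begin{defn}
The \emph{freezing time} and the \emph{frozen denoiser} are
\[
\tau_N(y)=\inf\{s>0:\KL(\pi_{s,y}\|p_*)\le\log N\},\qquad m^{\fr}_u(y)=m_{\max\{u,\tau_N(y)\}}(y).
\]
\end{defn}

Both depend on the dataset only through its size. The frozen denoiser has a variational description.

\begin{proposition}\label{prop}
Let $\nu^*=\pi_{\max\{u,\tau_N(y)\},y}$ and
\[
\Phi_y(\nu)=\tfrac12\int|x-y|^2\,\nu(dx)+u\,\KL(\nu\|p_*).
\]
Every probability measure $\nu$ with $\KL(\nu\|p_*)\le\log N$ satisfies
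\begin{equation}\label{eq:growth}
\Phi_y(\nu)-\Phi_y(\nu^*)\ge\tfrac{1+u}{2}\,\mathcal W_2(\nu,\nu^*)^2,
\end{equation}
where $\mathcal W_2$ is the quadratic Wasserstein distance. Moreover, $m^{\fr}_u$ is $\frac1{1+u}$-Lipschitz.
\end{proposition}

\section{Score Convolution in Large Dimension}

\subsection{Bias-variance study}

Let $\bar Q$ be the path law of \eqref{eq:sde} for the averaged denoiser $a=\EE_D\tilde m^N$. It does not depend on the dataset.

\begin{thm}[Variance]\label{thm:var}
Let $h>0$ and $\log N\le\alpha d$, and put $K=\min\{\log N,\,h\log^2N/d\}$. For all $u>0$ and $|y|\le\sqrt{2\alpha d}+2\sqrt{ud}$,
\[
\EE_D\big|\tilde m^N_u(y)-\EE_D\tilde m^N_u(y)\big|^2\le Cd\,e^{-cK}.
\]
Moreover, $\EE_D\KL(\bar Q\|Q_D)\le C(d/t)\,e^{-cK}$.
\end{thm}

The reason is that many training points are almost tied for being nearest to $y$. The perturbation $\sqrt hZ$ reshuffles them, so that none keeps a large average weight.

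\begin{thm}[Bias]\label{thm:bias}
For all $N$, $u$ and $y$,
\[
\big|\EE_Dm^N_u(y)-m^{\fr}_u(y)\big|^2\le C\Big(1+\frac{|y|+\sqrt d}{1+u}\Big).
\]
\end{thm}

At typical points the right-hand side is $O(\sqrt d)$, while the squared norm of a sample is of order $d$. Convolution commutes with $\EE_D$, so the mollified denoiser estimates $\mathcal G_h\star m^{\fr}_u$. The central limit approximation centers it at $\mathcal G_h\star m_u$, and so misses the freezing.

\subsection{The memorization threshold}

From now on we fix $\varepsilon\in(0,1)$, let $d\to\infty$, and allow any bandwidth with $d^{-1+\varepsilon}\le h\le d^{1-\varepsilon}$. Probabilities refer to both the dataset and the noise of the sampler. Set
\[
\varrho=R^2/h,\qquad n_c=\log N_c=\tfrac12\sqrt{\varrho\log\varrho}.
\]

\begin{thm}[Sharp threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] If $\log N\le(1-\varepsilon)n_c$, then with probability tending to one,
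\[
\min_i|\hat X-x_i|\le Ct\,n_c/R=o(R).
\]
\item[(ii)] If $(1+\varepsilon)n_c\le\log N=o(d)$, then in probability,
\[
|\hat X|/R\to0\qquad\text{and}\qquad\min_i|\hat X-x_i|/R\to1 .
\]
\end{enumerate}
\end{thm}

The threshold is a dynamical effect. At $y=x_i$, the perturbation $\sqrt hZ$ changes the nearest neighbor with probability at most $Ne^{-c\varrho}$. So the mollified denoiser still reproduces every training point at small noise as long as $\log N\ll\varrho$. Above $N_c$, the trajectory fails to find these points.

The constant can be understood as follows. Training points start to compete for the trajectory near the noise level $R^2/2n$. At that level, smoothing adds noise of variance $A=4n^2/\varrho$ to each log-weight. A point can capture the trajectory only by gaining a lead of $A/2$ over the others, which has probability about $e^{-A/2}$. The lead changes hands about $n$ times. The balance $ne^{-A/2}=1$ gives $n\sim n_c$.

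Part (i) is proved for every deterministic dataset with $\ip{x_i}{x_j}=R^2(\delta_{ij}+o(1))$ uniformly in $i,j$. In part (ii), log-concavity is needed only for the exact constant. Suppose that $p_*$ is a centered $1$-Lipschitz image of a standard Gaussian with $R^2\ge cd$, which allows curved manifolds. Then the same proofs give (i) as stated, and (ii) with $1+\varepsilon$ replaced by $C$.

\subsection{The generated distribution}

Let $Y^{\fr}$ solve \eqref{eq:sde} with $a=\mathcal G_h\star m^{\fr}$, using the same initial point and Brownian motion as $Y$.

\begin{thm}\label{thm:law}
If $Cn_c\le\log N\le\alpha d$, then $\EE_D\|Q_D-\bar Q\|_{\mathrm{TV}}\to0$ and, in probability,
\[
|Y_t-Y^{\fr}_t|=O\big(((1+h)d)^{1/4}\log(2/t)\big)=o(\sqrt d).
\]
\end{thm}

In particular, two samplers built from independent datasets turn the same seed into the same output, up to a vanishing error per coordinate. For Gaussian data the limit is explicit.

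\begin{cor}[Generalization threshold]\label{cor:gauss}
Let $p_*=\mathcal N(0,\Id)$, fix $h$ and $t$, and let $\log N/d\to\alpha>0$. For $\omega\ge0$, let $\tau_\alpha(\omega)$ be the solution $\tau$ of
\[
\frac{\omega}{(1+\tau)^2}-\frac1{1+\tau}+\log\Big(1+\frac1\tau\Big)=2\alpha .
\]
Let $v$ be the solution of
\[
v'(u)=\frac{2v(u)}{u}\,\frac{\tau(u)}{1+\tau(u)}-1,\qquad\tau(u)=\max\{u,\tau_\alpha(v(u)+h)\},
\]
that equals $1+u$ for large $u$. Then $Y_t$ is within $o(\sqrt d)$, in probability, of a vector with law $\mathcal N(0,v(t)\Id)$ that is independent of the dataset. We have $v(t)\le1+t$, and the correct value $v(t)=1+t$ is reached if and only if
\begin{equation}\label{eq:alpha}
\alpha\ge\alpha_h(t):=\frac12\log\Big(1+\frac1t\Big)+\frac{h}{2(1+t)^2}.
\end{equation}
For every $\alpha$ and $h$, $v(t)\to0$ as $t\to0$.
\end{cor}

The first term in \eqref{eq:alpha} is the threshold of the unsmoothed score \cite{biroli}. Smoothing strictly raises it.

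\section{Discussion}

In large dimension, a mollified score stops memorizing at one sample size and starts generalizing at a much larger one. For fixed $h$, the first is $e^{\Theta(\sqrt{d\log d})}$ and the second is at least $e^{cd}$. This does not contradict \cite{gabriel}, where $N\to\infty$ at fixed dimension. It shows that the interpretation of smoothing as a larger dataset does not carry over to $\log N\lesssim d$.

Two further conclusions follow. First, isotropic score smoothing cannot by itself explain generalization from a number of samples that is subexponential in the intrinsic dimension, even for Gaussian data. Second, novelty and reproducibility together do not certify generalization. For $Cn_c\le\log N=o(d)$, the samples are far from every training point and agree across independent training sets, yet they all lie near the mean.

\paragraph{Limitations}
1. We do not treat well-separated mixtures, or manifolds whose dimension is much smaller than that of their linear span. 2. The kernel is isotropic and Gaussian. We make no claim about data-adapted kernels or trained networks. 3. The threshold is asymptotic, and we do not describe the window $\log N=(1+o(1))n_c$.

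\appendix
\section{Proofs}\label{app}

\subsection{Consequences of the assumption}

We use three classical properties of a law satisfying Assumption \ref{ass}.
\begin{itemize}
\item[(P1)] If $\psi$ is $1$-Lipschitz, then $\psi(X)$ has the law of $f(g)$, where $g\sim\mathcal N(0,1)$ and $f$ is nondecreasing and $1$-Lipschitz \cite{bl}. In particular, $\psi(X)$ is sub-Gaussian with variance proxy $1$.
\item[(P2)] The function $r\mapsto\log p_*(B(y,r))$ is concave \cite{prekopa}.
\item[(P3)] The functional $\KL(\cdot\|p_*)$ is $1$-strongly convex along $\mathcal W_2$-geodesics \cite{mccann}.
\end{itemize}
We also use Girsanov's theorem, Gaussian concentration, the Gaussian Poincar\'e inequality, Sudakov's minoration, the Sudakov--Fernique comparison and the Efron--Stein inequality. For the inequalities, see \cite{blm}.

\paragraph{Geometry of the dataset.} A ball of radius $s\sqrt d$ has mass at most $(5Ls)^d$. Together with (P1), this gives $cd\le R^2\le d$. Suppose that $n\le d$. Apply (P1) to $|x_i|$, and to $\ip{x_i}{x_j}$ given $x_j$. A union bound shows that, with probability $1-o(1)$,
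\begin{equation}\label{eq:orth}
|\ip{x_i}{x_j}-R^2\delta_{ij}|\le\eta R^2\quad\text{for all }i,j,\qquad\eta=C\sqrt{(n+\log d)/d}.
\end{equation}
For every $N$ and every unit vector $e$, we have $\EE\max_i\ip{e}{x_i}\le\sqrt{2n}$. Hence
\begin{equation}\label{eq:ball}
|\EE_D\tilde m^N_u(y)|\le\sqrt{2n}\qquad\text{for all }u,y.
\end{equation}

\paragraph{Distances to a fixed point.} Let $f$ be given by (P1) for $\psi(x)=|x-y|$. Put $r_y(m)=f(z_m)$, where $\mathbb P(g\le z_m)=e^{-m}$. This is the radius of the ball around $y$ with mass $e^{-m}$. By (P2), $r_y$ is convex and decreasing.

For $m\ge1$ we have $z_m=-\sqrt{2m}+O(1)$ and $|dz_m/dm|\le C/\sqrt m$. The minimum of $M$ independent standard Gaussians is within $O(1)$ of $-\sqrt{2\log M}$ in $L^2$. Let $\Delta_M$ be the distance from $y$ to the nearest of $M$ independent samples. Since $f$ is $1$-Lipschitz, for $1\le m\le m'$ we get
\begin{equation}\label{eq:radii}
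r_y(m)-r_y(m')\le C(\sqrt{m'}-\sqrt m),\qquad\|\Delta_M-r_y(1+\log M)\|_{L^2}\le C .
\end{equation}
By Markov's inequality, the median of $|X-y|$, and hence $r_y(1)$, is at most $|y|+2\sqrt d$.

\subsection{Proof of Proposition \ref{prop}}

Let $\tau=\max\{u,\tau_N(y)\}$. The map $s\mapsto\KL(\pi_{s,y}\|p_*)$ is continuous and decreases to $0$. So $\nu^*$ satisfies the entropy constraint, with equality if $\tau>u$. Write
\[
\Phi_y(\nu)=\Big[\tfrac12\int|x-y|^2d\nu+\tau\KL(\nu\|p_*)\Big]-(\tau-u)\KL(\nu\|p_*).
\]
The measure $\nu^*$ minimizes the bracket by the Gibbs principle. It also minimizes the last term under the constraint. It is therefore a constrained minimizer of $\Phi_y$.

By (P3), the geodesic from $\nu^*$ to $\nu$ satisfies the constraint, and $\Phi_y$ is $(1+u)$-strongly convex along it. This gives \eqref{eq:growth}.

Now apply \eqref{eq:growth} at $y$ and at $y'$, each time with the other minimizer as $\nu$, and add. The distance between means is at most $\mathcal W_2$, so
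\[
(1+u)|m^{\fr}_u(y)-m^{\fr}_u(y')|^2\le\ip{y-y'}{m^{\fr}_u(y)-m^{\fr}_u(y')}.
\]
The Lipschitz bound follows. \qed

\subsection{Proof of Theorem \ref{thm:var}}

Let $k=c_0K$, where $c_0\le\frac12$ is a small constant chosen below. The variance is always at most $\EE\max_i|x_i|^2\le Cd$, so we may assume that $k$ is large.

Let $\mathcal D$ be the event that $|x_i|\le C\sqrt d$ and $|x_i-x_j|\ge c\sqrt d$ for all $i\ne j$. By (P1) and the bound on the mass of small balls, it fails with probability at most $e^{-cd}$.

Removing $x_i$ changes $m^N_u$ by $w_i$ times the difference between $x_i$ and a convex combination of the other points. The Efron--Stein inequality therefore bounds the variance by
\[
\EE\Big[\operatorname{diam}(D)^2\sum_iW_i(y)^2\Big]\le Cd\Big(\EE\big[1_{\mathcal D}\max_iW_i(y)\big]+e^{-cd}\Big).
\]
We bound the last expectation in two cases, separated by a large constant $C_0$. Write $y'=y+\sqrt hZ$.

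\emph{Large noise: $u\ge C_0(1+h+d/n)$.} Except with probability $e^{-d/2}$, we have $|y'|\le C\sqrt{du}$. Except with further probability $2/N$, all the distances $|y'-x_i|$ lie within $2\sqrt n$ of the median of $|y'-X|$. Their squares then differ by at most $C\sqrt{dun}$. If $C_0$ is large, it follows that
\[
w_i(y')\le N^{-1}e^{C\sqrt{dn/u}}\le N^{-1/2}\qquad\text{for every }i.
\]
Thus $\EE\max_iW_i(y)\le\EE\max_iw_i(y')\le Ce^{-cn}$.

\emph{Small noise: $u<C_0(1+h+d/n)$.} Except with probability $2e^{-k}$, no training point is closer to $y$ than $r_y(n+k)$, and a set $\mathcal C$ of at least $e^k/2$ training points lies within $r_y(n-k)$. Fix such a dataset in $\mathcal D$, and fix an index $i$. By \eqref{eq:radii}, every $x_j\in\mathcal C$ satisfies
\begin{equation}\label{eq:beat}
|y'-x_j|^2-|y'-x_i|^2\le Ck\sqrt{d(1+u)/n}-2\sqrt h\,\ip{Z}{x_j-x_i}.
\end{equation}

Split $\mathcal C$ into at least $e^{k/2}/3$ groups, each of size at least $e^{k/2}$. Consider one group. By Sudakov's minoration and Gaussian concentration, the maximum of $\ip Z{x_j-x_i}$ over the group exceeds $c\sqrt{dk}$, except with probability $e^{-ck}$. In the present case $hn/(1+u)\ge cK$. So for $c_0$ small, the right-hand side of \eqref{eq:beat} is then negative for the maximizing $j$.

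By Markov's inequality, except with probability $2e^{-ck}$, half of the groups contain a point closer to $y'$ than $x_i$. In that event $w_i(y')\le6e^{-k/2}$. Thus $W_i(y)\le Ce^{-ck}$ for every $i$, which proves the variance bound.

\emph{Path laws.} Under $\bar Q$ the path is independent of $D$. By \eqref{eq:clean} at time $u$ and \eqref{eq:ball}, it satisfies $|Y_u|\le\sqrt{2n}+2\sqrt{ud}$ except with probability $e^{-d/2}$. Hence
\begin{equation}\label{eq:along}
\EE_D\EE_{\bar Q}\big|(\tilde m^N_u-\EE_D\tilde m^N_u)(Y_u)\big|^2\le Cd\,e^{-cK}.
\end{equation}
By Girsanov's theorem, $\EE_D\KL(\bar Q\|Q_D)$ is the integral of the left-hand side against $du/2u^2$ over $[t,T]$. \qed

\subsection{Proof of Theorem \ref{thm:bias}}

Let $\nu=\EE_D\sum_iw_i(y)\delta_{x_i}$. Its mean is $\EE_Dm^N_u(y)$. It is the law of a training point chosen with weights $w$, while a uniformly chosen training point has law $p_*$. By the data processing inequality,
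\[
\KL(\nu\|p_*)\le\EE_D\KL(w\|\mathrm{unif})\le n .
\]
So Proposition \ref{prop} applies to $\nu$. The same inequality and the Gibbs principle give
\[
\Phi_y(\nu)\le\EE_D\min_{w'}\Big[\tfrac12\sum_iw'_i|x_i-y|^2+u\KL(w'\|\mathrm{unif})\Big],
\]
where the minimum is over probability vectors.

Let $I=\KL(\nu^*\|p_*)$ and $M=\lfloor e^I\rfloor\le N$. Form $\lfloor N/M\rfloor$ disjoint groups of $M$ indices. In each group select the point nearest to $y$, and let $w'$ be uniform on the selected points. This choice gives
\begin{equation}\label{eq:comp}
\Phi_y(\nu)\le\tfrac12\EE\Delta_M^2+u(I+\log2).
\end{equation}

Next let $E(x)=-\log p_*(B(y,|x-y|))$. Under $p_*$ it is a standard exponential variable, and $|x-y|=r_y(E(x))$ almost surely. For $0<s<1$ we have $\log\EE e^{s(E-1)}\le s^2/(2(1-s))$. The Donsker--Varadhan inequality, optimized over $s$, gives
\[
\int E\,d\nu^*\le I':=1+\sqrt{2I}+I .
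\]
Since $r_y$ is convex and decreasing, Jensen's inequality gives $r_y(I')\le\int|x-y|\,d\nu^*$.

We have $0\le\sqrt{I'}-\sqrt{1+\log M}\le C$. So \eqref{eq:radii} gives $\|\Delta_M-r_y(I')\|_{L^2}\le C$, and hence
\[
\EE\Delta_M^2\le\int|x-y|^2d\nu^*+C(|y|+\sqrt d).
\]
With \eqref{eq:comp}, this shows that $\Phi_y(\nu)-\Phi_y(\nu^*)\le C(|y|+\sqrt d+u)$. The theorem follows from \eqref{eq:growth}. \qed

\subsection{A change of variables}

We use the coordinates of stochastic localization \cite{montanari}. Put
\[
e_i=x_i/R,\quad\sigma=R^2/u,\quad U_\sigma=RY_u/u,\quad S=R^2/t\le d^3,\quad\lambda=\log\varrho\asymp\log d .
\]
Then, for a standard Brownian motion $B$,
\begin{equation}\label{eq:U}
U_\sigma=B_\sigma+\int_0^\sigma b\,ds,\qquad b=\sum_iW_ie_i,\qquad\hat X=\frac RS\int_0^Sb\,d\sigma .
\end{equation}
Here $b$ is replaced by $0$ before time $R^2/T\le1$, which accounts for the initial condition.

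We work on the event \eqref{eq:orth}. For $n\le Cn_c$ we have $\eta\le d^{-\varepsilon/5}$. For probability vectors $a$ and $a'$, the inner product of $\sum a_ie_i$ and $\sum a'_ie_i$ is within $\eta$ of $\sum a_ia'_i$. In particular, the convex hull of the $e_i$ has squared diameter at most $3$.

The weights are $w_i\propto e^{\ell_i}$, where $\ell_i=\ip{U}{e_i}-\sigma|e_i|^2/2$. Mollification averages over the perturbation $U\mapsto U+\sqrt AZ$, with
\[
A=\sigma^2/\varrho .
\]
We denote this average by a tilde.

Let $F=\log\sum_je^{\ell_j}$. Its gradient $\mu$ and Hessian $\Gamma$ in $U$ are the mean and covariance of the $e_j$ under $w$. The subscript $-i$ means that $x_i$ is left out. A direct computation gives $(\partial_\sigma+\frac12\Delta_U)F=-\frac12|\mu|^2$. So for any drift $b$, It\^o's formula gives
\begin{align}
dF&=\big(\ip\mu b-\tfrac12|\mu|^2\big)d\sigma+\ip\mu{dB},\label{eq:ito}\\
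d\tilde F&=\big(\ip{\tilde\mu}b-\tfrac12\widetilde{|\mu|^2}+\tfrac\sigma\varrho\tr\tilde\Gamma\big)d\sigma+\ip{\tilde\mu}{dB}.\label{eq:ito2}
\end{align}
Jensen's inequality and the bound on the expected maximum of $N$ Gaussians give
\begin{equation}\label{eq:jensen}
0\le\tilde F-F\le\min\big\{(1+\eta)A/2,\ \sqrt{3An}\big\}.
\end{equation}
All three formulas also hold for $F_{-i}$.

Define the \emph{margin} of $x_i$ by $G_i=\ell_i-\tilde F_{-i}$. Then $W_i=\EE[(1+e^{-G_i-\xi})^{-1}]$, where $\xi$ is a centered $\sqrt{3A}$-Lipschitz function of $Z$. By Gaussian concentration,
\begin{equation}\label{eq:WG}
e^{-|G_i|/2}+e^{-G_i^2/24A}\ \ge\ \begin{cases}W_i&\text{if }G_i\le0,\\ 1-W_i&\text{if }G_i\ge0.\end{cases}
\end{equation}

In the next two subsections, $\delta>0$ is a small constant depending on $\varepsilon$, and $d$ is large.

\subsection{Proof of Theorem \ref{thm:threshold} (i)}

Fix a dataset satisfying \eqref{eq:orth}. We use only that $\eta=o(1)$. Let $n_*=(1-\varepsilon)n_c\ge n$ and $\sigma_1=2(1+2\delta)n_*$. Since $4n_c^2/\varrho=\lambda$, for $\delta$ small we have
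\[
A\le\bar A:=(1-\varepsilon)\lambda\qquad\text{on }[0,\sigma_1+\lambda].
\]
Say that the process is \emph{locked on $j$} if $G_j\ge\lambda^{3/4}$. We show that a locked process ends at $x_j$, and then that locking occurs.

\paragraph{Step 1: a locked process ends at $x_j$.} Let $P_j$ be the law of the process with constant drift $e_j$. Under $P_j$, by \eqref{eq:ito}, the process $\ell_j-F_{-j}$ has drift at least $\frac12-o(1)$. By \eqref{eq:ito2}, so does $G_j$ for $\sigma\le3\sigma_1$, because $\sigma/\varrho=o(1)$ there. Both have quadratic variation at most $3$ per unit time.

Start from a state locked on $j$ at a time $\sigma_*\in[1,2\sigma_1]$. By the exponential martingale inequality, with $P_j$-probability $1-o(1)$,
\[
G_j\ge\tfrac12\lambda^{3/4}+\tfrac14(\sigma-\sigma_*)\ \text{ on }[\sigma_*,3\sigma_1],\qquad\ell_j-F_{-j}\ge\tfrac14(\sigma-\sigma_*)\ \text{ on }[\sigma_*,S].
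\]
On the first interval, $A\le9\lambda$. For $\sigma\ge3\sigma_1$, the second bound and \eqref{eq:jensen} give $G_j\ge\sigma/12-\sigma\sqrt{3n/\varrho}\ge\sigma/13$. Hence \eqref{eq:WG} yields
\[
\int_{\sigma_*}^S(1-W_j)\,d\sigma\le C\sqrt\lambda\,e^{-c\sqrt\lambda}+Ce^{-c\sigma_1}+Se^{-c\varrho}=o(1).
\]

The true drift satisfies $|b-e_j|\le2(1-W_j)$. By Girsanov's theorem, the log-likelihood ratio of the true law to $P_j$ on $[\sigma_*,S]$ tends to $0$ in $P_j$-probability. So the two laws are at total variation distance $o(1)$, uniformly in the locked state. Thus $\int_{\sigma_*}^S|b-e_j|\,d\sigma\le1$ with probability $1-o(1)$ under the true law as well. By \eqref{eq:U},
\[
|\hat X-x_j|\le CR\sigma_1/S\le Ct\,n_c/R .
\]

\paragraph{Step 2: the probability of one attempt.} Fix $\gamma>0$, and consider any state at a time in $[1,\sigma_1]$ at which some $w_i\ge\gamma^2$. We claim that the process locks within time $\lambda$ with probability at least $\varrho^{-1/2+\varepsilon/4}$.

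Define an auxiliary law $P$ in two phases.
\begin{itemize}
\item Use the drift $e_i$ until some $W_j\ge\delta$, for a time at most $(1+\delta)\bar A$.
\item If such a $j$ appears, use the drift $e_j$ for a time $\lambda^{4/5}$.
\end{itemize}
The total duration is at most $\lambda$.

Initially $\ell_i-F_{-i}\ge\log\gamma^2$. Suppose that the drift $e_i$ is used for the full time $(1+\delta)\bar A$. Then $\ell_i-F_{-i}\ge(1+\delta/2)\bar A/2$ at the end, with probability $1-o(1)$. By \eqref{eq:jensen} this gives $G_i\ge\delta\bar A/5$, and so $W_i\ge\frac12$. Hence the first phase finds an index $j$ with probability $1-o(1)$.

At that moment $G_j\ge-C\sqrt\lambda$, by \eqref{eq:WG}. By the drift bound of Step 1, the second phase ends locked on $j$ with probability $1-o(1)$.

During the first phase all $W_j\le\delta$, so $|e_i-b|^2\le1+\delta+4\eta$. The relative entropy of $P$ with respect to the true law is therefore at most $(1+\delta)^2\bar A/2+o(\lambda)$. For any laws $P,Q$ and any event $\mathcal E$,
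\[
\KL(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2 .
\]
So the true probability of locking is at least $e^{-(1+\delta)^3\bar A/2}$. This proves the claim when $(1+\delta)^3(1-\varepsilon)\le1-\varepsilon/2$.

\paragraph{Step 3: there are many attempts.} Let $O$ be the amount of time in $[0,\sigma_1]$ during which $\max_iw_i\ge\gamma^2$. We show that $O\ge\gamma^2n_*$ with probability $1-o(1)$, if $\gamma$ is small in terms of $\delta$. Let $\mathcal I=[2(1+\delta)n_*,\sigma_1]$.

Put $\ell^0_i=\ip{B_\sigma}{e_i}-\sigma|e_i|^2/2$ and $\beta=1/(1+\delta/2)$. The process
\[
\sum_i\exp\big(\beta\ell_i^0+\beta(1-\beta)|e_i|^2\sigma/2\big)
\]
is a positive martingale started at $N$. It stays below $Nd$ with probability at least $1-1/d$. On this event, for $\sigma\in\mathcal I$ and $\gamma$ small,
\begin{equation}\label{eq:free}
\log\sum_ie^{\ell^0_i}\le\frac1\beta\log\sum_ie^{\beta\ell_i^0}\le n+(1-\beta)\Big(\frac n\beta-\frac\sigma2\Big)+o(\sigma)\le n-4\gamma\sigma .
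\end{equation}
With probability $1-o(1)$, the martingale term in \eqref{eq:ito} is also $o(n_*)$ throughout $[0,\sigma_1]$.

Suppose that both events hold and that $O<\gamma^2n_*$. The drift in \eqref{eq:ito} is at least $-\frac12\max_iw_i-2\eta$, and $F$ starts at $n$. Hence $F\ge n-2\gamma^2\sigma$ on $\mathcal I$.

Let $c_i=\int_0^\sigma W_i\,ds$. Then $\ell_i\le\ell_i^0+c_i+\eta\sigma$. By \eqref{eq:free}, at any time in $\mathcal I$, the indices with $c_i\le\gamma\sigma$ have total weight at most $e^{(-3\gamma+\eta+2\gamma^2)\sigma}\le\frac12$. There are at most $1/\gamma$ other indices, because $\sum_ic_i=\sigma$. So $\max_iw_i\ge\gamma/2\ge\gamma^2$ throughout $\mathcal I$. This gives $O\ge2\delta n_*$, a contradiction when $\gamma^2\le\delta$.

\paragraph{Conclusion.} Start an attempt at the first time in $[1,\sigma_1]$ at which $\max_iw_i\ge\gamma^2$. Start each further attempt at the first such time that is at least $\lambda$ after the previous start. If $O\ge\gamma^2n_*$, there are at least $\sqrt\varrho/\lambda$ attempts.

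By Step 2 and the strong Markov property, the probability that this many attempts occur and all fail is at most $\exp(-\varrho^{\varepsilon/4}/\lambda)=o(1)$. So the process locks in $[1,2\sigma_1]$ with probability $1-o(1)$. Step 1, applied at the first such time, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:threshold} (ii)}

By \eqref{eq:orth}, it suffices to show that $|\hat X|=o(R)$.

First let $n\ge C_1n_c$, with $C_1$ large. Then $d^3e^{-cK}\to0$ in Theorem \ref{thm:var}. By \eqref{eq:ball} and \eqref{eq:along}, the functional $t\int_t^T\tilde m^N_u(Y_u)u^{-2}du$ has norm at most $\sqrt{2n}+1$ with probability $1-o(1)$ under $\bar Q$. By Pinsker's inequality the same holds under $Q_D$. Since $n=o(d)$, this settles the case.

Now let $(1+\varepsilon)n_c\le n\le C_1n_c$, and set $J_i(\sigma)=\int_0^\sigma W_i^2\,ds$. We show that
\begin{equation}\label{eq:goal}
\max_iJ_i(S)<1\quad\text{with probability }1-o(1).
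\end{equation}
This is enough. Indeed, it gives $\int_0^SW_i\,d\sigma\le\sqrt S$ for all $i$, and then \eqref{eq:U} gives $|\hat X|^2\le R^2(S^{-1/2}+\eta)$.

The proof is a leave-one-out argument. Let $Q_i$ be the law of the process built from the dataset without $x_i$. Under $Q_i$, the quantities $W_i$, $G_i$ and $J_i$ keep their definitions as functions of the path and the full dataset. Let $\mathcal O$ be the event \eqref{eq:orth}. Let $\sigma_2=C_2n$, where $C_2$ is a large constant chosen in Step 4.

\paragraph{Step 1: removing one point.} Fix a dataset in $\mathcal O$, and define
\[
\mathcal A_i=\{J_i(S)\ge d^{-2}\},\qquad\mathcal B_i=\{J_i(S)\ge1\}.
\]
Since $\sum_iJ_i(S)\le S$, at most $d^5$ of the events $\mathcal A_i$ occur on any path.

Let $\zeta\le\zeta'$ be the times at which $J_i$ reaches $d^{-2}$ and $1$, both capped at $S$. Let $H_\sigma$ be the log-likelihood ratio of $Q_D$ to $Q_i$ up to time $\sigma$. Since $\mu-\mu_{-i}=w_i(e_i-\mu_{-i})$, the quadratic variation of $H$ is at most $3J_i$. The exponential martingale inequality then gives two bounds.
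\begin{itemize}
\item Under either law, $|H_\zeta|\le1$ except with probability $2e^{-cd^2}$.
\item Under $Q_D$, given the path up to $\zeta$, we have $H_{\zeta'}-H_\zeta\le\lambda^{3/4}$ except with probability $e^{-c\lambda^{3/2}}$.
\end{itemize}
The second bound is needed only on $\mathcal A_i$. Change measure and sum over $i$, using $Ne^{-cd^2}\to0$ and $d^5e^{-c\lambda^{3/2}}\to0$. We get
\begin{equation}\label{eq:loo}
\sum_iQ_i(\mathcal A_i)\le3d^5,\qquad\sum_iQ_D(\mathcal B_i)\le e^{1+\lambda^{3/4}}\sum_iQ_i(\mathcal B_i)+o(1).
\end{equation}
So \eqref{eq:goal} will follow from
\begin{equation}\label{eq:goal2}
\EE_D\Big[1_{\mathcal O}\sum_iQ_i(\mathcal B_i)\Big]\le d^{-c}.
\end{equation}

\paragraph{Step 2: the removed point cannot keep an intermediate weight for long.} Consider times in $[1,\sigma_2]$, where $A\le C\lambda$. Under $Q_i$ the drift of $U$ is $\tilde\mu_{-i}$. The sum $|\mu_{-i}|^2+\tr\Gamma_{-i}$ is within $\eta$ of $1$. So by \eqref{eq:ito2}, the drift of $G_i$ is at most
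\[
-|\tilde\mu_{-i}|^2-\tfrac12\tr\tilde\Gamma_{-i}+2\eta .
\]
We have $\nabla\mu_{-i}=\Gamma_{-i}$ and $\|\Gamma_{-i}\|_{\mathrm{HS}}^2\le2\tr\Gamma_{-i}$. The Gaussian Poincar\'e inequality, applied to $\mu_{-i}(U+\sqrt AZ)$, therefore gives
\[
1-\eta\le|\tilde\mu_{-i}|^2+(1+2A)\tr\tilde\Gamma_{-i}.
\]
Hence the drift of $G_i$ is at most $-3\kappa$ in every state, for some $\kappa\asymp1/\lambda$. Its quadratic variation is at most $3$ per unit time. So $e^{\kappa G_i}$ has drift at most $-\frac32\kappa^2e^{\kappa G_i}$.

By \eqref{eq:WG}, the condition $d^{-1}\le W_i\le\frac12$ implies $|G_i|\le C\lambda$, so that $e^{\kappa G_i}\asymp1$. From any state satisfying this condition, the expected remaining time in $[1,\sigma_2]$ during which it holds is thus at most $C\lambda^2$. By Markov's inequality and the strong Markov property, this time exceeds $\lambda^4$ with probability at most $e^{-c\lambda^2}$, from any starting state.

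Let $\mathcal L_i$ be the event that $\mathcal A_i$ occurs and that $d^{-1}\le W_i\le\frac12$ holds for a time longer than $\lambda^4$ in $[\max\{1,\zeta\},\sigma_2]$. By \eqref{eq:loo},
\begin{equation}\label{eq:long}
\sum_iQ_i(\mathcal L_i)\le3d^5e^{-c\lambda^2}.
\end{equation}

\paragraph{Step 3: the spacing of the largest log-weights.} Fix a state $(U,\sigma)$, and let $u=R^2/\sigma$ and $y=uU/R$. The log-weight of a point $x$ is
\[
\ell(x)=\frac{\ip Ux}R-\frac{\sigma|x|^2}{2R^2}=\frac{|y|^2-|x-y|^2}{2u}.
\]
A fresh sample exceeds the level $\Lambda(m)=(|y|^2-r_y(m)^2)/2u$ with probability $e^{-m}$. The function $\Lambda$ is increasing and concave, because $r_y$ is nonnegative, decreasing and convex.

Call the state \emph{regular} if $|y|\le C\sqrt{d(1+u)}$ and, in case $\sigma\le\sigma_2$,
\begin{equation}\label{eq:Lambda}
\Lambda(m)=\sqrt{2m\sigma}-\sigma/2+o(n)\qquad\text{for }m\in\{(1-\delta)n,\,n\}.
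\end{equation}
Here $o(n)$ is a deterministic bound given by the argument below, so regularity does not involve the dataset. We claim that on $\mathcal O$, for each $\sigma$, the state is regular except with $Q_i$-probability $e^{-3n}$.

We have $|U-B|\le2\sigma$, so the bound on $|y|$ fails with probability at most $e^{-d/2}$. For \eqref{eq:Lambda}, take $M=\lfloor e^m\rfloor$ fresh samples $X_j$, and set
\[
\Psi(U)=\EE\max_j\ip U{X_j}/R .
\]
By (P1), $\Psi$ is Lipschitz with constant $\sqrt{2m}/R=o(1)$. The fresh samples satisfy \eqref{eq:orth} with probability $1-o(1)$. Also $\EE\max_j\big||X_j|^2/R^2-1\big|=o(1)$. The Sudakov--Fernique comparison then gives $\EE\Psi(B_\sigma)=(1+o(1))\sqrt{2m\sigma}$.

By Gaussian concentration and $|U-B|\le2\sigma_2$, we get $\Psi(U)=\sqrt{2m\sigma}+o(n)$, except with probability $e^{-4n}$. It follows that $\EE\max_j\ell(X_j)=\sqrt{2m\sigma}-\sigma/2+o(n)$. By \eqref{eq:radii}, this expectation differs from $\Lambda(m)$ by at most $C(|y|+\sqrt d)/u=O(\sqrt n)$. This proves the claim.

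In a regular state, the slope of $\Lambda$ on $[n-\lambda^2,\infty)$ satisfies
\begin{equation}\label{eq:slope}
\Lambda'\le(1+\delta)\sqrt{\frac\sigma{2n}}+o(1)\ \text{ if }\sigma\le\sigma_2,\qquad\Lambda'\le C\sqrt{\frac{A(1+u)}{hn}}\ \text{ for all }\sigma .
\end{equation}
The first bound follows from \eqref{eq:Lambda} and concavity. The second follows from \eqref{eq:radii} and $A=hR^2/u^2$, and its constant does not depend on $C_2$.

\paragraph{Step 4: the removed point is rarely far ahead.} For each $\sigma$ we choose below two numbers $k,k'\asymp\lambda$. Call $\sigma$ \emph{good for $i$} if the following three conditions hold:
\begin{itemize}
\item the state is regular;
\item at least $e^k/2$ indices $j\ne i$ have $\ell_j\ge\Lambda(n-k)$;
\item $\ell_i\le\Lambda(n+k')$.
\end{itemize}
Let $s$ be an upper bound for the slope in \eqref{eq:slope}. At a good time we can bound $\tilde F_{-i}$ from below in two ways. One is by $F_{-i}$. The other is by the expected maximum of the perturbed log-weights of the $e^k/2$ points, which we estimate by the Sudakov--Fernique comparison. This gives
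\begin{equation}\label{eq:margin}
G_i\le(k+k')s-\max\big\{k-\log2,\ (1-o(1))\sqrt{2Ak}\big\}.
\end{equation}

\emph{Early times: $\sigma\le2(1-4\delta)n$.} We can take $s=1-\delta$, and $A\le C\lambda$. Let $k'=4\log d$, and let $k\ge4\log d$ be a large multiple of $\lambda$. Then $G_i\le-\delta k/2$, and \eqref{eq:WG} gives $W_i\le d^{-2}$.

\emph{Critical times: $2(1-4\delta)n<\sigma\le\sigma_2$.} Take $s=(1+2\delta)\sqrt{\sigma/2n}$ and $k=k'=(1+\varepsilon)\lambda/2$. Since $4n^2\ge(1+\varepsilon)^2\varrho\lambda$, for $\delta$ small we have
\[
\frac{(2ks)^2}{2Ak}=\frac{(1+2\delta)^2k\varrho}{n\sigma}\le\frac{(1+2\delta)^2}{(1-4\delta)(1+\varepsilon)}<1 .
\]
So \eqref{eq:margin} gives $G_i\le-c\sqrt{Ak}$. As $A\ge c\lambda$, we get $W_i\le d^{-c}$.

\emph{Late times: $\sigma>\sigma_2$.} Take $k=k'=200\log d$. Here $u\le R^2/(C_2n)$ and $hn\ge cd^{\varepsilon/2}$, so
\[
\frac{hn}{1+u}\ge\frac12\min\Big\{hn,\ \frac{C_2n^2}\varrho\Big\}\ge\frac{C_2\lambda}8 .
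\]
For $C_2$ large, the second bound in \eqref{eq:slope} gives $2ks\le\frac12\sqrt{Ak}$, and also $A\ge k$. So $G_i\le-\frac12\sqrt{Ak}$, and $W_i\le e^{-k/4}+e^{-k/96}\le d^{-2}$.

We now bound the probability that $\mathcal O$ holds and a given $\sigma$ is not good for $i$, under the joint law of $D$ and $Q_i$. We take the three conditions in turn.
\begin{itemize}
\item The first fails with probability at most $e^{-3n}$, by Step 3.
\item If $U$ were a Brownian motion independent of $D$, the second would fail with probability at most $\exp(-e^k/10)$, by Chernoff's bound. On $\mathcal O$, the density of $Q_i$ with respect to Wiener measure on $[0,\sigma]$ has second moment at most $e^{2\sigma}$. By the Cauchy--Schwarz inequality, the failure probability is at most $\exp(\sigma-e^k/20)\le e^{-3n}$. Here we used $e^k=\varrho^{(1+\varepsilon)/2}\gg\sigma_2$ at critical times, and $e^k\ge d^4\gg S$ at other times.
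\item Under $Q_i$ the path is independent of $x_i$. So the third fails with probability at most $e^{-k'}/N$.
\end{itemize}
Let $T_i$ be the amount of time in $[0,S]$ that is not good for $i$. Integrating over $\sigma$ and summing over $i$ gives
\begin{equation}\label{eq:bad}
\EE_D\Big[1_{\mathcal O}\sum_i\EE_{Q_i}T_i\Big]\le\sigma_2\varrho^{-(1+\varepsilon)/2}+Sd^{-4}+2Se^{-2n}\le d^{-c}.
\end{equation}

\paragraph{Conclusion.} Suppose that $\mathcal A_i$ occurs, that $\mathcal L_i$ does not, and that $T_i\le\frac12$. The bounds on $W_i$ at good times then give
\[
J_i(S)\le d^{-2}+\tfrac12+Sd^{-4}+\sigma_2d^{-2}+\lambda^4d^{-2c}<1 .
\]
So $\mathcal B_i\subset\mathcal L_i\cup\{T_i>\frac12\}$. Now \eqref{eq:goal2} follows from \eqref{eq:long}, \eqref{eq:bad} and Markov's inequality. \qed

\subsection{Proof of Theorem \ref{thm:law}}

If the constant in the hypothesis is large, then $d^3e^{-cK}\to0$. The first claim follows from Theorem \ref{thm:var} and Pinsker's inequality.

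Let $\theta(u)=|Y_u-Y_u^{\fr}|$ and $\epsilon(u)=|(\tilde m^N_u-\mathcal G_h\star m^{\fr}_u)(Y_u)|$. The Brownian terms cancel in $Y-Y^{\fr}$, and $\mathcal G_h\star m^{\fr}_u$ is $\frac1{1+u}$-Lipschitz by Proposition \ref{prop}. Hence
\[
-\theta'(u)\le-\frac{\theta(u)}{1+u}+\frac{\epsilon(u)}u,
\]
which integrates to
\begin{equation}\label{eq:gronwall}
\frac{\theta(t)}{1+t}\le\frac{\theta(T)}{1+T}+\int_t^T\frac{\epsilon(u)}{u(1+u)}\,du .
\end{equation}
Here $\theta(T)=0$.

The integral is a functional of $D$ and the path $Y$. Under $\bar Q$, Theorem \ref{thm:bias} and \eqref{eq:along} give $\EE\,\epsilon(u)^2\le C\sqrt{(1+h)d}$. So the integral has expectation at most $C((1+h)d)^{1/4}\log(2/t)$ under $\bar Q$. Markov's inequality and the first claim transfer this bound, in probability, to $Q_D$. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}

The posterior is $\pi_{\tau,y}=\mathcal N\big(\frac y{1+\tau},\frac\tau{1+\tau}\Id\big)$. Its relative entropy is $d/2$ times the left-hand side of the equation defining $\tau_\alpha$, with $\omega=|y|^2/d$. Therefore
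\[
m^{\fr}_u(y)=\frac y{1+\max\{u,\tau_{n/d}(|y|^2/d)\}} .
\]
The function $\tau_\alpha(\omega)$ is smooth in $(\alpha,\omega)$ and increasing in $\omega$. Moreover, $\tau_\alpha(1+u+h)\le u$ holds exactly when $\alpha\ge\alpha_h(u)$. The function $\alpha_h$ decreases from $+\infty$ to $0$. So $v(u)=1+u$ solves the differential equation on the half-line where $\alpha\ge\alpha_h(u)$. It extends uniquely to a positive solution on $(0,\infty)$.

Let $Y^{\mathrm{lin}}$ solve \eqref{eq:sde} with $a_u(y)=y/(1+\tau(u))$, started from $\sqrt{1+1/T}\,Y_T$. Then $Y^{\mathrm{lin}}_u\sim\mathcal N(0,v(u)\Id)$. For fixed $u$, we have $|Y^{\mathrm{lin}}_u+\sqrt hZ|^2/d\to v(u)+h$ in probability. Hence
\[
\EE\,\big|(a_u-\mathcal G_h\star m^{\fr}_u)(Y^{\mathrm{lin}}_u)\big|=o(\sqrt d).
\]
The same expectation is $O(\sqrt d)$ uniformly in $u$. Apply \eqref{eq:gronwall} with $Y^{\mathrm{lin}}$ in place of $Y$. Dominated convergence gives $\EE|Y^{\mathrm{lin}}_t-Y^{\fr}_t|=o(\sqrt d)$. With Theorem \ref{thm:law}, this proves the first claim.

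Next, the function $z(u)=(1+u-v(u))/(1+u)^2$ vanishes for large $u$ and satisfies
\[
z'(u)=-\frac{2v(u)}{u(1+u)^2}\Big(\frac{\tau(u)}{1+\tau(u)}-\frac u{1+u}\Big)\le0 .
\]
So $z(t)\ge0$. Equality forces $v(u)=1+u$ and $\tau(u)=u$ for all $u\ge t$, which gives \eqref{eq:alpha}. The converse was shown above.

Finally, $\tau(u)\ge\tau_\alpha(0)>0$, so $v'(u)\ge\chi v(u)/u-1$ for some $\chi\in(0,1)$. Integrating the derivative of $v(u)u^{-\chi}$ over $[t,1]$ gives $v(t)\le t^\chi\big(v(1)+\frac1{1-\chi}\big)$, which t
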